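# Exact Invariance Is Not Free: Lower Bounds for Learning with Infinite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms compute exactly invariant regression estimators in polynomial time, for finite and infinite groups, given oracle access to suitable features. This suggests that exact invariance adds only a polynomial cost to learning. We show that for infinite groups it can add much more, however the invariance is obtained.

For the orthogonal group acting on symmetric matrices, we prove unconditionally that every exactly invariant network of bounded depth and polynomial size is a function of boundedly many traces $\operatorname{tr}X^j$. This includes MLPs and transformers with arbitrary real weights. Such networks do no better than a constant on a task that an approximately invariant network solves with one hidden layer of almost linear width.

For an action of $\mathbb R^q$ by affine shears, we give a kernel regression problem whose target is exponentially close to a linear function. A continuous, exactly invariant predictor with polynomial-size circuits can beat a constant on it if and only if $\#\mathsf P$ has polynomial-size circuits. Finally, we construct an efficiently computable isometric action of $\mathbb Z$ on a torus that has nonconstant analytic invariants, but none computable within a prescribed time bound.

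**Keywords:** invariance, infinite groups, lower bounds, computational complexity

## 1. Introduction

A model can respect a symmetry approximately, for instance after training on augmented data, or exactly, by construction. Much of geometric machine learning is devoted to the second option (Bronstein et al., 2017). For a finite group $G$, averaging makes any predictor exactly invariant at $|G|$ times its cost. For an infinite group even this bound is missing.

Soleymani et al. (2025a) showed that averaging is far from optimal in Sobolev regression. Their *spectral averaging* projects a truncated eigenfunction expansion onto its invariant part, in time polylogarithmic in $|G|$. Soleymani et al. (2025b, 2026) extended the method to infinite groups, with a running time that does not depend on the group. These algorithms are given a small space of functions that approximates the target, is exactly closed under the action, and can be evaluated by an oracle.

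Is exact invariance cheap in general, or only once such a space is available? Existing lower bounds do not decide this. They concern particular methods, such as averaging (Tahmasebi and Weber, 2025) and symmetric circuits (Dawar and Wilsenach, 2020), or the evaluation of particular invariants (Garg et al., 2020). A learner may use any method and return any accurate invariant function.

We prove lower bounds that allow both freedoms. To our knowledge, they are the first superpolynomial separations of exact from approximate invariance that do so.

### 1.1. Problem statement

We observe $n$ independent pairs $(x_i,y_i)$, where $x_i$ has law $\mu$ on a domain $\mathcal X$ and $y_i=f^\star(x_i)+\epsilon_i$. The noise is independent of the inputs, centered, and has variance $\sigma^2$. The risk of a predictor $F$ is
$$\mathcal R(F)=\|F-f^\star\|_{L^2(\mu)}^2 .$$

A group $G$ acts on $\mathcal X$, or on a Euclidean space containing it. We call $F$ *$\eta$-invariant* if $|F(gx)-F(x)|\le\eta$ whenever $x$ and $gx$ both lie in $\mathcal X$, and *exactly invariant* if this holds with $\eta=0$. The target $f^\star$ is exactly invariant. Our domains are bounded, so no extrapolation to distant points is required. Our lower bounds concern continuous predictors; continuity is the usual reason to prefer other methods to canonicalization (Dym et al., 2024).

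> If an invariant target has an efficient, accurate, approximately invariant predictor, must it have an efficient, accurate, exactly invariant one?

We answer this negatively in three models of computation. The bounds apply to the predictor itself, so they hold for every sample size and every training procedure.

## 2. Main Result

**The orthogonal group.** Let $G=O(m)$ act by $X\mapsto UXU^\top$ on symmetric $m\times m$ matrices. Let $\mathcal X$ be the open unit Frobenius ball, of dimension $d=m(m+1)/2$.

A *network of size $s$ and depth $L$* has $s$ neurons $\sigma_i(h_i)$ arranged in $L$ layers.

- Each $h_i$ is a continuous piecewise-affine function, with finitely many pieces, of the input and the neurons in lower layers. The output is such a function of the input and all neurons.
- Each $\sigma_i$ is locally Lipschitz on an open interval containing the range of $h_i$, and is real-analytic outside a finite set.

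Weights are arbitrary real numbers, and no layer need be equivariant. Products are differences of squares. The model therefore includes softmax attention, regularized layer normalization, max pooling and the standard activations, each at constant cost in depth.

**Proposition 1** *Let $3\le k\le\frac14\sqrt{\log_2m}$. Every exactly $O(m)$-invariant network $F$ of depth $L$ and size*
$$1\le s<m^{\,k^{2^{-L}}/(64L)-1}\tag{1}$$
*has the form $F(X)=\Phi(\operatorname{tr}X,\operatorname{tr}X^2,\dots,\operatorname{tr}X^{k-1})$ for some function $\Phi$.*

For fixed depth and polynomial size, $k$ can be taken independent of $m$. Such a network sees only the invariant polynomials of bounded degree.

The reason is that a continuous symmetry ties the higher derivatives of $F$ to its gradient. If the gradient is not a low-degree polynomial in $X$, the $k$-th derivative contains a weighted iterated matrix product. The rank method of Limaye et al. (2021) shows that small networks of bounded depth have no such derivative.

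**Theorem 2** *For large $m$, put $k=\lfloor\frac14\sqrt{\log_2m}\rfloor$. There are an $O(m)$-invariant distribution $\mu$ and an invariant target $f^\star$, equal to $\pm1$ with equal probability, such that:*

1. *For every $\eta\in(0,1)$, a ReLU network with one hidden layer of $d^{1+o(1)}\eta^{-2}$ neurons is uniformly within $\eta$ of $f^\star$ on $\mathcal X$. It has risk at most $\eta^2$ and is $2\eta$-invariant.*
2. *Every exactly invariant network satisfying (1) has risk at least $1$. So at any fixed depth $L$, beating the zero predictor requires size $d^{\,\Omega((\log d)^{2^{-L-1}})}$.*

The hidden weights in the first part are random and independent of the data.

**Affine actions.** For noncompact groups we can remove all restrictions on depth. Let $\mathcal X$ be the open unit ball of $\mathbb R^d$.

Call a family of predictors $F_d$ *efficient* if there is a polynomial $P$ with the following property. For all $d,b$, a Boolean circuit of polynomial size outputs $F_d(x)$ within $2^{-b}$ when given any $P(d,b)$-bit vector within $2^{-P(d,b)}$ of $x$ in each coordinate. This is the circuit version of the usual model for real functions (Ko, 1991), and it implies continuity. It covers ReLU and tanh networks of any depth with polynomially many neurons and weights of magnitude $2^{\mathrm{poly}(d)}$.

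Let $\mathcal H$ be the RKHS of the kernel $e^{\langle x,x'\rangle}$, and let $e_0$ be the first coordinate vector. Let $\mu$ be uniform on $\{\tau e_0:|\tau|\le1/2\}$.

**Theorem 3** *For each $m\ge2$, one can construct in time $\mathrm{poly}(m)$ an action of $\mathbb R^q$ on $\mathbb R^d$ by volume-preserving affine maps, with $d,q=\Theta(m^3)$. It has an invariant polynomial $f^\star$ such that:*

1. *$\|f^\star-\langle e_0,\cdot\rangle\|_{\mathcal H}\le2^{-d}$. The linear predictor $\langle e_0,\cdot\rangle$ has risk zero and is $2^{2-d}$-invariant. Kernel ridge regression has expected risk $\mathcal O((1+\sigma^2)/\sqrt n)$.*
2. *The zero predictor has risk $1/12$. An efficient, exactly invariant family with risk at most $1/12-2^{-d}$ for all large $m$ exists if and only if $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$.*

Thus polynomial-time exactly invariant kernel regression does not extend to all infinite groups, even abelian ones, unless the permanent has polynomial-size circuits. In the proof, the orbits degenerate in nested stages. At each stage, continuity forces the predictor to respect one more round of a sum-check computation.

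Continuity is needed here. Moving $x$ to the shortest point of its orbit and applying the linear predictor is fast, accurate and exactly invariant, but discontinuous.

**Isometric actions on a manifold.** The last result uses uniform data and an isometric action on a compact manifold, as in Soleymani et al. (2025b). The learner can apply the group but has no oracles.

**Theorem 4** *Let $T$ be any computable function. There is an action of $\mathbb Z$ on $\mathbb R^2/\mathbb Z^2$, isometric for an analytic metric whose volume is Lebesgue measure, such that:*

1. *The point $gx$ is computable to $b$ bits in time $\mathrm{poly}(b,\log(2+|g|))$, and there is an analytic invariant $f^\star$ of variance $1/2$.*
2. *Every exactly invariant function that a Turing machine evaluates to $b$ bits in time $\mathcal O(T(b))$ is constant.*

This target lies in every Sobolev space of the standard torus, so ordinary Fourier estimators learn it at the usual rates. There is no conflict with spectral averaging, because the eigenfunction oracle for this metric cannot be implemented within the time bound.

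## 3. Conclusion

For infinite groups, exact invariance can be superpolynomially more expensive than learning and than approximate invariance.

Each result has a limit. Theorem 2 is asymptotic and needs small depth: its task is solved by $\operatorname{tr}X^k$, which has polynomial size at depth $\mathcal O(\log\log m)$. Theorem 3 uses a noncompact group and data concentrated where the orbits degenerate. Theorem 4 is proved by diagonalization, and its group has no uniform distribution. We do not obtain a lower bound against all polynomial-time predictors for a compact group acting orthogonally, and this is the main remaining question.

## Appendix A. Related Work

The strongest positive results we know are those of Soleymani et al. (2025b, 2026). The latter paper treats compact groups with a Haar sampler and an evaluable feature space closed under the action. Finzi et al. (2021) impose invariance under general matrix groups by linear constraints on fixed representations. Zhou et al. (2026) symmetrize analytic predictors under reductive groups by averaging over a compact form. The group in Theorem 3 is not reductive.

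Tahmasebi and Weber (2025) separate exact from approximate symmetry in the number of group elements used by an averaging scheme. Dawar and Wilsenach (2020) prove lower bounds for circuits whose wiring is symmetric. Garg et al. (2020) and Curticapean et al. (2017) show that certain invariants are hard to compute exactly, which leaves open whether easier invariants approximate them. Kiani et al. (2024) show that some invariant targets are hard to learn in the statistical query setting, whereas ours are easy to learn.

Lower bounds for approximation by networks of arbitrary constant depth face natural-proof barriers (Vardi and Shamir, 2020). A related obstacle for permutation-invariant networks is discussed in *The Cost of Symmetry* (2026). Proposition 1 avoids these obstacles because exact invariance is an identity, which can be differentiated.

Several tools below are borrowed.

- The relative rank, the two set sizes, the layered graph and the depth induction in Appendix B.1 are adapted from Limaye et al. (2021). Andrews and Forbes (2022) earlier extended their bound to all nonzero members of determinantal ideals.
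- Shear actions go back to Nagata (1959).
- The limiting argument in Appendix B.3 is a form of Glaeser refinement (Fefferman and Kollár, 2013), arranged like the sum-check protocol (Lund et al., 1992). Extracting hardness from one step of a nonconstant function follows Borchert and Stephan (2000).
- Appendix B.4 uses skew products with small divisors, as in Furstenberg (1961).

## Appendix B. Proofs

### B.1. Proof of Proposition 1

**Proof** Write $f(\lambda)=F(\operatorname{diag}\lambda)$. This function is symmetric and locally Lipschitz.

**Step 1: Smooth points.** Off a closed null set, every point has a neighborhood on which $F$ agrees with a network of the same size and depth whose $h_i$ are affine and whose $\sigma_i$ are analytic.

To see this, induct on the neurons. Suppose the earlier neurons are analytic on a connected open set. The continuous function $h_i$ equals, at each point, one of finitely many analytic functions. Any two of these are identical or agree only on a null set. Off those null sets, $h_i$ locally equals one of them. Then either $h_i$ is locally constant, and so is the neuron, or $h_i$ takes the exceptional values of $\sigma_i$ only on a null set.

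By the Weyl integration formula, almost every $\lambda$ has distinct entries and has a conjugate of $\Lambda=\operatorname{diag}\lambda$ that is such a smooth point. Fix such a $\lambda$. Conjugation is a linear change of the input, so we may assume that $\Lambda$ itself is a smooth point. Put $q_i=\partial_if(\lambda)$. Steps 2–5 prove:

$$\text{some polynomial of degree at most }k-2\text{ takes the value }q_i\text{ at }\lambda_i\text{ for all }i.\tag{2}$$

Suppose that (2) fails.

**Step 2: A layered graph.** Let $\beta=\lfloor\frac13\log_2m\rfloor$ and $\alpha=\lfloor\beta/\sqrt2\rfloor$. Then $\beta\ge\frac14\log_2m\ge4k^2$.

Start with an empty stack of bits and make $k$ moves. A move pushes $\alpha$ bits if the height is less than $\beta$, and otherwise pops $\beta$ bits. Its *label* is the string pushed or popped. The heights do not depend on the labels and are always less than $2\beta$. Put $w_i=\alpha$ if move $i$ pushes, and $w_i=-\beta$ if it pops.

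For $0\le i<k$, layer $i$ of the graph has one vertex for each possible stack after $i$ moves. Layer $0$ is a single *root*. Each possible move $i$ gives a labeled edge from layer $i-1$ to layer $i$, and all edges of move $k$ end at the root. A *run* is a cycle through the layers in order. The graph has at most $k2^{2\beta}\le m/2$ vertices.

Introduce a variable $\xi_{i,\ell}$ for each move $i$ and label $\ell$. For a run $C$, let $\xi_C$ be the product of its $k$ variables.

Given an injection of the vertices into $[m]$, define a symmetric matrix $N(\xi)$. Its $(a,b)$ entry is the sum of the variables on the edges joining $a$ and $b$. For a function $h$ analytic near $\Lambda$ and a set $S\subseteq[k]$, consider the Taylor series of $h(\Lambda+N(\xi))$. Let $h_S$ be the part that is linear in the variables of each move in $S$ and contains no other variables.

Arrange the coefficients of any such form in a matrix. Rows are indexed by the push labels in $S$ and columns by the pop labels in $S$. Its *relative rank* is
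$$\rho=\frac{\text{rank}}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.$$
Relative rank is subadditive, and it is multiplicative for products of forms on disjoint sets. With $w(S)=\sum_{i\in S}w_i$, it satisfies $\rho(h_S)\le2^{-|w(S)|/2}\le1$.

**Step 3: Invariance determines $F_{[k]}$.** Work modulo all products of two variables from the same move, and expand $\det(zI-\Lambda-N)$ over permutations.

A transposition uses an entry twice and contributes zero. A longer cycle survives only if it uses each move at most once, so it is a run. Each run occurs in two orientations, with sign $(-1)^{k-1}(-1)^k=-1$. Hence
$$\det(zI-\Lambda-N)\equiv\prod_i(z-\lambda_i)-2\sum_C\xi_C\prod_{i\notin C}(z-\lambda_i).$$

The roots $\lambda_i$ are simple, and $\xi_C$ times any variable is zero. The perturbed eigenvalues are therefore
$$\lambda_i+2\sum_{C\ni i}\frac{\xi_C}{\prod_{j\in C\setminus\{i\}}(\lambda_i-\lambda_j)}.$$
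By invariance, $F(\Lambda+N)$ is $f$ evaluated at these eigenvalues. Thus
$$F_{[k]}=2\sum_Cq[C]\,\xi_C,\qquad q[C]=\sum_{i\in C}\frac{q_i}{\prod_{j\in C\setminus\{i\}}(\lambda_i-\lambda_j)}.$$
The divided difference $q[C]$ vanishes exactly when the $k$ points $(\lambda_i,q_i)$, $i\in C$, lie on a polynomial of degree at most $k-2$.

**Step 4: The relative rank is large.** Each sequence of push labels determines exactly one run. Every sequence of pop labels occurs, because the popped bits occupy fixed, distinct positions among the pushed bits. Select one run for each column. The selected runs form a diagonal submatrix with entries $2q[C]$.

We choose the injection so that at least half of these entries are nonzero. There are two cases.

- *Some polynomial of degree at most $k-2$ passes through at least $m/2$ of the points $(\lambda_i,q_i)$.* Since (2) fails, it misses some point. Send the root to that point and all other vertices to points on the polynomial. The $k-1$ other vertices of a run determine the polynomial, so every $q[C]$ is nonzero.
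- *Every such polynomial passes through fewer than $m/2$ points.* Choose the injection uniformly at random. Given $k-1$ vertices of a run, the last one misses their interpolant with probability at least $1/2$. Some injection achieves at least the expected number of nonzero entries.

The ratio of rows to columns is less than $2^{2\beta}$, so
$$\rho(F_{[k]})\ge2^{-\beta-1}.\tag{3}$$

**Step 5: Networks have small relative rank.** Let $B\subseteq[k]$ contain $i$ pushes and $j$ pops, with $t=i+j\ge1$. Since $|i^2-2j^2|\ge1$, we have $|i/\sqrt2-j|\ge1/(2t)$. Using $\beta\ge4k^2$,
$$|w(B)|\ge\frac{\beta}{2t}-t\ge\frac\beta{4t}.\tag{4}$$

Put $\theta=\frac12k^{2^{-L}}$. Condition (1) gives $\theta>32L$. Define $t_0=2$ and $t_\ell=\theta t_{\ell-1}^2$, so that $t_L=(2\theta)^{2^L}/\theta\le k$.

We claim that if $h$ is an affine combination of the input and neurons in the first $\ell$ layers, then
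$$\rho(h_S)\le(sk^k)^\ell\,2^{-\beta\theta/8}\qquad\text{whenever }|S|\ge t_\ell.\tag{5}$$

For $\ell=0$ we have $h_S=0$. For the inductive step, Faà di Bruno's formula gives
$$(\sigma\circ h')_S=\sum_\pi\sigma^{(|\pi|)}(h'(\Lambda))\prod_{B\in\pi}h'_B,$$
where $\pi$ ranges over the at most $k^k$ partitions of $S$. So $h_S$ is a linear combination of at most $sk^k$ such products, each with $h'$ using only the first $\ell-1$ layers.

If a product has a block of size at least $t_{\ell-1}$, apply the induction hypothesis to that block and $\rho\le1$ to the others. Otherwise it has at least $|S|/t_{\ell-1}$ blocks. By (4), each has relative rank at most $2^{-\beta/(8t_{\ell-1})}$, so the product has relative rank at most $2^{-\beta\theta/8}$. This proves (5).

Combining (3) and (5), and using $k\log_2k\le\beta$, gives
$$\log_2s\ge\beta\Big(\frac\theta{8L}-3\Big)\ge\Big(\frac\theta{32L}-1\Big)\log_2m .$$
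This contradicts (1), so (2) holds.

**Step 6: From gradients to traces.** Let $p=(p_1,\dots,p_{k-1})$ with $p_j(\lambda)=\sum_i\lambda_i^j$. By (2), $\nabla f$ lies in the span of the $\nabla p_j$ almost everywhere.

Near a point with at least $k-1$ distinct entries, $p$ is a submersion. Complete it to a coordinate system. The derivatives of $f$ in the other coordinates vanish almost everywhere and $f$ is locally Lipschitz, so $f$ is locally a function of $p$.

Now fix a pattern of equal entries with at most $k-2$ distinct values. On the points with this pattern, $p$ is an immersion, so each fiber of $p$ contains countably many of them. It follows that $f$ takes countably many values on each fiber.

By the theorem of Arnold (1986), Givental (1987) and Kostov (1989), every nonempty set $\{\lambda_1\le\dots\le\lambda_m:p(\lambda)=c\}$ is contractible, hence connected. If it meets the unit ball, it lies in it, because $p_2$ is fixed. The continuous function $f$ is therefore constant on this set. By symmetry, $f$ is constant on the whole fiber. ∎

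### B.2. Proof of Theorem 2

**Proof**

**Step 1: Two orbits with equal traces.** Let $T_k$ be the Chebyshev polynomial. Each equation $T_k(2k\lambda-1)=\pm\frac12$ has $k$ roots in $(0,1/k)$. Let $X_\pm\in\mathcal X$ be the diagonal matrices with these roots as entries, padded with zeros. Let $\mu$ be the law of $UX_\pm U^\top$, with a uniform sign and a Haar-distributed $U$.

The monic polynomials with these roots differ only in their constant terms, and the difference has absolute value $2(4k)^{-k}$. By Newton's identities, $\operatorname{tr}X_+^j=\operatorname{tr}X_-^j$ for $j<k$. Evaluating the polynomials at $-1$ gives
$$|\det(I+X_+)-\det(I+X_-)|=2(4k)^{-k}.$$
Both determinants lie in $[1,e]$.

**Step 2: The target.** Let $\gamma\sim\mathcal N(0,I_m)$ and $\tau\sim\mathrm{Exp}(1)$ be independent, and put
$$f_0(X)=\mathbb E\big(\tau-\tfrac12\gamma^\top X\gamma\big)_+ .$$
This function is invariant. For $X\succeq0$ it equals $\mathbb E\,e^{-\gamma^\top X\gamma/2}=\det(I+X)^{-1/2}$. Hence $|f_0(X_+)-f_0(X_-)|\ge e^{-3/2}(4k)^{-k}$.

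Choose $f^\star=af_0+a'$ with $f^\star(X_\pm)=\pm1$. Then $|a|\le10(4k)^k=m^{o(1)}$.

By Proposition 1, an exactly invariant network satisfying (1) is constant on the support of $\mu$. Its risk is therefore at least $1$, which proves the second claim.

**Step 3: The small network.** Let $f_M$ be the average of $M$ independent neurons $(\tau_j-\frac12\gamma_j^\top X\gamma_j)_+$. The maps $z\mapsto(\tau_j-z)_+-\tau_j$ are $1$-Lipschitz and vanish at zero. Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) each cost a factor $2$, and give
$$\mathbb E\sup_{\mathcal X}|f_M-f_0|\le\frac1{\sqrt M}+2\,\mathbb E\Big\|\frac1M\sum_j\varepsilon_j\gamma_j\gamma_j^\top\Big\|_F\le\frac{2m+3}{\sqrt M}.$$
The last inequality uses $\mathbb E\|\gamma\|^4\le(m+1)^2$.

Take $M=\lceil a^2(2m+3)^2/\eta^2\rceil$. Some realization of $af_M+a'$ is then uniformly within $\eta$ of $f^\star$. ∎

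### B.3. Proof of Theorem 3

**Proof**

**Step 1: The permanent as a coefficient.** Let $p=(Y,t,w)$ consist of three $m\times m$ matrices. Put
$$H(p)=\prod_{a=1}^m\Big(\sum_bY_{ab}\,w_{ab}\prod_{b'\ne b}t_{ab'}\Big)\prod_{b=1}^m\Big(\sum_at_{ab}\prod_{a'\ne a}w_{a'b}\Big).$$
Number the cells $j=1,\dots,N$, where $N=m^2$. The polynomial $H$ is a quadratic form in each pair $(t_j,w_j)$.

A term in the expansion of $H$ picks one cell in each row and one in each column. It is a multiple of $\prod_jt_jw_j$ exactly when the rows and the columns pick the same cells. The coefficient of this monomial is therefore $\operatorname{per}Y$.

Set $H_N=H$. Define polynomials $A_j,H_{j-1},B_j$ in $Y$ and the first $j-1$ pairs by
$$H_j=t_j^2A_j+t_jw_jH_{j-1}+w_j^2B_j.\tag{6}$$
Then $H_0=\operatorname{per}Y$.

**Step 2: The action.** We list polynomials $s_0=1,s_1,\dots,s_M$, together with linear identities among them whose coefficients are affine in $p$.

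First compute $H$ from $1$, one factor at a time. For each factor, multiply the running product by each of its monomials, one variable at a time, and add the results. List the $\Theta(m^3)$ intermediate polynomials and their defining identities.

Next, for each $j$, list $A_j,B_j,H_{j-1}$ and two further polynomials $C_j,D_j$, with the identities
$$C_j=t_jA_j+w_jH_{j-1},\qquad D_j=w_jB_j,\qquad H_j=t_jC_j+w_jD_j.$$

Assign a vector in $\mathbb R^{M+1}$ to each list entry: $[s_0]=\delta e_0$, and $[s_i]=e_i$ for $i\ge1$. The number $\delta>0$ is chosen below. Each identity $\sum_i\ell_i(p)s_i=0$ gives a vector $v(p)=\sum_i\ell_i(p)[s_i]$. Call these vectors $v_1(p),\dots,v_q(p)$.

Let $g\in\mathbb R^q$ act on $x=(u,p)$, where $u\in\mathbb R^{M+1}$, by
$$g\cdot(u,p)=\Big(u+\sum_lg_lv_l(p),\ p\Big).$$
This is an action by volume-preserving affine maps. Its description involves only $\delta$ and the coefficients $\ell_i$, so it can be written down without computing the listed polynomials.

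Define
$$f^\star(u,p)=u_0+\delta\sum_{i\ge1}s_i(p)u_i .$$
It is linear in $u$ and sends $[s_i]$ to $\delta s_i(p)$. It therefore annihilates every $v_l(p)$ and is invariant.

**Step 3: Learning is easy.** Each $s_i$ has degree $\mathcal O(m^2)$, and the absolute values of its coefficients sum to at most $m^{2m}$. A monomial of degree $D$ has norm at most $\sqrt{D!}$ in $\mathcal H$. So an explicit power of two $\delta=2^{-\mathrm{poly}(m)}$ gives $\|f^\star-u_0\|_{\mathcal H}\le2^{-d}$.

It follows that $|f^\star-u_0|\le\sqrt e\,2^{-d}$ on $\mathcal X$, so $u_0$ is $2^{2-d}$-invariant. On the support of $\mu$ we have $f^\star=u_0$.

For a kernel bounded by $e$, Theorem 1 of Mourtada and Rosasco (2022) bounds the expected risk of ridge regression with parameter $\lambda$ by
$$\Big(1+\frac e{\lambda n}\Big)^2\lambda\|f^\star\|_{\mathcal H}^2+\Big(1+\frac e{\lambda n}\Big)\frac{e\sigma^2}{\lambda n}.$$
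Taking $\lambda=n^{-1/2}$ proves the first claim.

**Step 4: Continuity forces a further invariance.** Let $F$ be continuous and exactly invariant. For $\|p\|<1/2$, let $V(p)$ be the set of vectors $v$ such that $F(\cdot,p)$ is constant on every segment parallel to $v$ in the ball $\|u\|<3/4$. It has three properties.

- $V(p)$ is a linear subspace. Indeed, a segment parallel to $v+v'$ can be followed inside the open ball by short alternating steps along $v$ and $v'$.
- $V(p)$ contains every $v_l(p)$, by invariance.
- If a fixed vector lies in $V(p_\varepsilon)$ and $p_\varepsilon\to p$, then it lies in $V(p)$, by continuity.

We prove by downward induction on $j$ that
$$[H_j]-H_j(p)[1]\in V(p)\quad\text{whenever }(t_i,w_i)=0\text{ for all }i>j.\tag{7}$$

For $j=N$, follow the computation of $H$ in Step 2. Its identities show in turn that $[s]-s(p)[1]$ lies in the span of the $v_l(p)$ for each intermediate polynomial $s$.

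Assume (7) for $j$. Fix $p$ whose pairs vanish from index $j$ on. Let $p_\varepsilon$ be obtained from $p$ by setting $(t_j,w_j)=(\varepsilon,\pm\varepsilon)$. The three identities of index $j$ give
$$[H_j]-\varepsilon^2\big([A_j]\pm[H_{j-1}]+[B_j]\big)\in V(p_\varepsilon).$$
Subtract this from (7) at $p_\varepsilon$, use (6), and divide by $\varepsilon^2$. We obtain
$$\big([A_j]-A_j(p)[1]\big)\pm\big([H_{j-1}]-H_{j-1}(p)[1]\big)+\big([B_j]-B_j(p)[1]\big)\in V(p_\varepsilon).$$
This vector does not depend on $\varepsilon$, so it lies in $V(p)$ for both signs. The difference of the two vectors gives (7) for $j-1$.

At $j=0$ we conclude that
$$[H_0]-\delta\operatorname{per}(Y)\,e_0\in V(Y,0,0).\tag{8}$$

**Step 5: A hidden shift.** Suppose also that $F$ is efficient and $\mathcal R(F)\le1/12-2^{-d}$. Expanding the square gives $2\,\mathbb E[\tau F(\tau e_0,0)]\ge2^{-d}$. Hence some $\tau_0\in(0,1/2]$ satisfies
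$$|F(\tau_0e_0,0)-F(-\tau_0e_0,0)|\ge2^{1-d}.$$
An approximation of $\tau_0$ is built into the circuits below.

Sufficiently close points share an admissible circuit input. So there is $\omega=2^{-\mathrm{poly}(m)}\le1/100$ such that $F$ changes by at most $2^{-d-3}$ when every coordinate changes by at most $\omega$.

Let $Z$ be an $m\times m$ integer matrix with entries in $[-3,3]$. Then $|\operatorname{per}Z|\le Q:=3^mm!$. Put $p=(2^{-r}Z,0,0)$ and $\Delta=\delta2^{-rm}/8$. Choose $r=\mathrm{poly}(m)$ so that $\|p\|\le\omega$ and $4Q\Delta\le\omega$ for all such $Z$. Define
$$\phi(\tau)=F(\tau e_0,p),\qquad\psi(\tau)=F(\tau e_0+\tfrac18[H_0],p).$$
Both can be evaluated efficiently. By (8),
$$\psi(\tau)=\phi(\tau+\Delta\operatorname{per}Z)\qquad\text{for }|\tau|\le0.6.\tag{9}$$

Put $\zeta=2^{-d-1}\Delta$. For every integer $\kappa$ with $0<|\kappa|\le2Q$, we can efficiently find $\tau\in\Delta\mathbb Z$ such that
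$$|\tau|\le0.55\qquad\text{and}\qquad|\phi(\tau+\kappa\Delta)-\phi(\tau)|\ge\zeta.\tag{10}$$

Indeed, take a progression in $\kappa\Delta\mathbb Z$ whose endpoints are within $\omega$ of $-\tau_0$ and $\tau_0$. It has at most $1.1/\Delta$ steps, and $\phi$ changes by at least $1.75\cdot2^{-d}$ between its endpoints. Bisect repeatedly, keeping the half with the larger absolute average increment. This takes polynomially many rounds. Polynomially many bits of precision keep the total loss from rounding below $\zeta$, which gives (10).

**Step 6: Computing the permanent.** Suppose first that we are promised $\operatorname{per}Z\in\{0,\kappa\}$ for a known $\kappa\ne0$. By (9), comparing $\psi(\tau)$ with $\phi(\tau)$ at the point (10) decides which case holds.

Valiant (1979) maps a CNF formula, in polynomial time, to a matrix with entries in $\{-1,0,1,2,3\}$. Its permanent is a known power of $4$ times the number of satisfying assignments. So polynomial-size circuits distinguish formulas with exactly one solution from formulas with none. By the isolation theorem of Valiant and Vazirani (1986), $\mathsf{NP}\subseteq\mathsf{P/poly}$. The whole polynomial hierarchy then has polynomial-size circuits.

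Now drop the promise. For an integer $c$ with $|c|\le Q$, consider
$$\max\big\{|\psi(\tau-c\Delta)-\phi(\tau)|:\ \tau\in\Delta\mathbb Z,\ |\tau|\le0.55\big\}.$$
By (9) and (10), this is zero if $c=\operatorname{per}Z$ and at least $\zeta$ otherwise. Given a circuit that evaluates $F$ within $\zeta/8$, each bit of $\operatorname{per}Z$ is therefore a $\Sigma_2^{\mathsf P}$ predicate. Hence the permanent has polynomial-size circuits, and $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$.

Conversely, $A_j,H_{j-1},B_j$ are fixed linear combinations of the values of $H_j$ at $(t_j,w_j)=(1,0),(1,\pm1),(0,1)$. By iteration, they are exponential sums of easily computed values of $H$. So $f^\star$ can be evaluated with a $\#\mathsf P$ oracle. If $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$, then $f^\star$ itself is efficient. ∎

### B.4. Proof of Theorem 4

**Proof**

**Step 1: Diagonalization.** We construct integers $q_j=2^{k_j}$, starting with $k_1=2$, and bits $c_j$. Write
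$$\varepsilon_j=2^{-q_j},\qquad\theta_j=\frac1{2q_j},\qquad\nu_j(\theta)=\sum_{i\le j}c_i\varepsilon_i\cos2\pi q_i\theta,$$
and put $D_j=\nu_{j-1}(\theta_j)-\nu_{j-1}(0)$. List the Turing machines so that each occurs infinitely often. A machine reads its real input by requesting approximations.

At stage $j$, consider each $v\in2\varepsilon_j\mathbb Z/\mathbb Z$. Run machine $j$ at the points $(0,v)$ and $(\theta_j,v+D_j)$, requesting $2q_j$ bits and allowing $jT(2q_j)$ steps. Set $c_j=1$ if all runs halt and the two outputs differ by at most $2\varepsilon_j^2$ for every $v$. Otherwise set $c_j=0$. Let $k_{j+1}$ be $2k_j$ plus the number of steps the construction has taken so far.

**Step 2: The action.** The limit $\nu=\lim_j\nu_j$ is analytic and $2$-Lipschitz. The number $\alpha=\sum_j1/q_j$ is irrational, since its binary expansion is not periodic. Let $g\in\mathbb Z$ act by
$$g\cdot(\theta,v)=\big(\theta+g\alpha,\ v+\nu(\theta+g\alpha)-\nu(\theta)\big).$$

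The area-preserving map $(\theta,v)\mapsto(\theta,v-\nu(\theta))$ conjugates this action to translation by $(g\alpha,0)$. Pulling back the flat metric therefore makes the action isometric. The continuous invariants are exactly the functions $\phi(v-\nu(\theta))$ with $\phi$ continuous. Take $f^\star=\cos2\pi(v-\nu(\theta))$.

**Step 3: The action is efficient.** Simulate the construction for $B=b+\lceil\log_2(2+|g|)\rceil+10$ steps, and let $J$ be the stage in progress. Then $c_1,\dots,c_{J-1}$ and $k_1,\dots,k_J$ are known, $k_J=\mathcal O(B)$, and $k_{J+1}\ge B$.

Truncating $\alpha$ after $J$ terms changes $g\alpha$ by at most $2|g|2^{-B}$. For $j\ge J$, the number $q_j\alpha$ is within $2q_j2^{-B}$ of an integer. The terms with $j\ge J$ therefore contribute at most
$$4\pi|g|2^{-B}\sum_jq_j\varepsilon_j\le4|g|2^{-B}$$
to $\nu(\theta+g\alpha)-\nu(\theta)$. The remaining terms are computable in polynomial time.

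**Step 4: Fast invariants are constant.** Suppose a machine evaluates $F=\phi(v-\nu(\theta))$ in time $\mathcal O(T(b))$. Take a large stage $j$ assigned to this machine, so that all its runs halt.

For $i>j$, the integer $2q_j$ divides $q_i$. Hence $\nu(\theta_j)=\nu(0)+D_j-2c_j\varepsilon_j$. The two values compared at stage $j$ are therefore
$$\phi(v-\nu(0))\qquad\text{and}\qquad\phi(v-\nu(0)+2c_j\varepsilon_j).$$

If $c_j$ were $0$, these values would be equal, and the construction would have set $c_j=1$. So $c_j=1$. Then consecutive values of $\phi$ on a grid of spacing $2\varepsilon_j$ differ by at most $4\varepsilon_j^2$, and the oscillation of $\phi$ on that grid is at most $2\varepsilon_j$. This holds for arbitrarily large $j$, and $\phi$ is continuous, so $\phi$ is constant. ∎
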